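\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Spherical two-distance sets]{A short proof of the bounds for spherical two-distance sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $g(n)$ be the largest number of unit vectors in $\R^n$ that determine only two distances. We give a short proof that $g(n)=n(n+1)/2$ whenever $n\ge7$ and $n+3$ is not an odd square. This includes all the values that Barg and Yu obtained by semidefinite programming. The main step uses the Cauchy--Schwarz inequality twice and factors one cubic polynomial.
\end{abstract}
\maketitle

\section{Introduction}

The subject of this note is the maximum size $g(n)$ of a spherical two-distance set in $\R^n$, that is, of a set of unit vectors in which the inner products of distinct vectors take exactly two values $a>b$. Our aim is to prove the main theorem of Barg and Yu \cite{BY} by elementary linear algebra.

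We first recall what is known. For $n\ge3$, the midpoints of the edges of a regular simplex centered at the origin form, after scaling, a spherical two-distance set. Hence
\begin{equation}\label{eq:lower}
g(n)\ge n(n+1)/2 .
\end{equation}
In the other direction, Delsarte, Goethals, and Seidel \cite{DGS} proved the harmonic bound
\begin{equation}\label{eq:harmonic}
g(n)\le n(n+3)/2 .
\end{equation}
A set attaining \eqref{eq:harmonic} is a tight spherical $4$-design, and it gives rise to a tight $5$-design in $\R^{n+1}$. Bannai, Munemasa, and Venkov \cite{BMV} and Nebe and Venkov \cite[Theorem 4.6]{NV} ruled out these designs in infinitely many dimensions. Their results imply that
\begin{equation}\label{eq:tight}
g(n)\le n(n+3)/2-1\quad\text{if } n=(2k+1)^2-3,\ k\in E .
\end{equation}
Here $E$ consists of $3$ and of all even $k>0$ such that $8\nmid k$, $k\not\equiv2\pmod 3$, and $k(k+1)$ is not divisible by the square of an odd prime. Thus\footnote{In the list in \cite{BY}, the entry $28$ is misprinted as $38$. Further values of $k$ are excluded in \cite{Xu}.}
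\[
E=\{3,4,6,10,12,22,28,30,34,42,46,\dots\}.
\]

Musin \cite{Mus} showed that a set with $a+b\ge0$ has at most $n(n+1)/2$ points. He then used linear programming to show that \eqref{eq:lower} is an equality for $7\le n\le39$, $n\ne22,23$. By semidefinite programming on a computer, Barg and Yu \cite{BY} added $n=23$ and $40\le n\le93$, $n\ne46,78$, and obtained $g(94)\le4492$. Yu \cite{Yu} enlarged this range, and Glazyrin and Yu \cite{GY} proved equality for every $n\ge7$ such that $n+3$ is not an odd square. We prove the result in this final form.

\begin{theorem}\label{thm:main}
We have $g(2)=5$, $g(3)=6$, $g(4)=10$, $g(5)=16$, $g(6)=27$, $g(22)=275$, and
\begin{equation}\label{eq:main}
g(n)=n(n+1)/2\quad\text{if $n\ge7$ and $n+3$ is not an odd square.}
\end{equation}
If $n=(2k+1)^2-3$ with $k\ge1$, then $n(n+1)/2\le g(n)\le n(n+3)/2$. The upper bound drops by one for $k\in E$, in particular for $n=46,78$.
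\end{theorem}

The only $n$ between $7$ and $94$ for which $n+3$ is an odd square are $22$, $46$, and $78$. So Theorem~\ref{thm:main} contains all of \cite[Theorem 1.1]{BY}, with $g(94)=4465$ in place of $4465\le g(94)\le4492$.

We prove \eqref{eq:main}, \eqref{eq:harmonic}, and the values for $n=2,4,5$ from scratch. For the remaining statements, which \cite{BY} also takes from the literature, we quote \eqref{eq:tight} and two classical facts:
\begin{enumerate}
\item[(A)] $\R^4$ contains at most $6$ equiangular lines \cite{Haa};
\item[(B)] there are $28$ equiangular lines in $\R^7$ and $276$ in $\R^{23}$ \cite{LS}.
\end{enumerate}

As in \cite{Yu,GY}, we lift a large two-distance set to a system of equiangular lines in $\R^d$, $d=n+1$, with angle $\arccos(1/m)$. The difficulty is to show that there are at most $d(d-1)/2$ such lines when $d\ge m^2-1$. Two earlier routes lead to this estimate. The bounds of Glazyrin and Yu \cite{GY} treat $d\le3m^2-16$ by applying Gegenbauer polynomials to a derived spherical code, and treat larger $d$ by a separate argument on eigenvalue multiplicities in further derived codes. Alternatively, as observed by Djaljapayan, Liao, and Yu \cite[Lemma 6.2]{DLY}, one can invoke Balla's stronger bound $\max\{\binom{m^2-1}{2},2d\}$ \cite[Theorem 1.2]{Bal}. Balla's method uses a matrix projection inequality to control the coordinates of an eigenvector, and through them the graph of negative inner products.

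Our starting point, Lemma~\ref{lem:cubic}, is an average of Balla's inequality, and we claim no novelty for it. The contribution of this note is the proof of Theorem~\ref{thm:lines}, which shows that this one scalar inequality and two traces already give the required estimate. The argument needs no derived codes, orthogonal polynomials, or degree bounds, and it covers all $d\ge m^2-1$ at once.

\section{Positive semidefinite matrices and equiangular lines}

We use the inner product $\langle A,B\rangle=\tr(AB)$ on real symmetric matrices and write $\|A\|$ for the corresponding norm. Let $m>1$, and let $x_1,\dots,x_N\in\R^d$ be unit vectors such that
\begin{equation}\label{eq:equi}
x_i\cdot x_j=\pm1/m,\quad i\ne j .
\end{equation}
Put
\[
P_i=x_ix_i^\T,\qquad F=\frac1N\sum_{i=1}^NP_i,\qquad
\theta=\frac{m^2-1}{2N},\qquad \mu=\frac{1+2\theta}{m^2}.
\]
The matrix $F$ is positive semidefinite. Since
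\begin{equation}\label{eq:gram}
\langle P_i,P_j\rangle=(x_i\cdot x_j)^2=m^{-2}+(1-m^{-2})\delta_{ij},
\end{equation}
we have
\begin{equation}\label{eq:traces}
x_j^\T Fx_j=\mu\ \text{ for all } j,\qquad \tr F=1,\qquad \tr F^2=\mu .
\end{equation}
The inequality $(\tr F)^2\le d\tr F^2$ now reads $m^2\le d(1+2\theta)$. This is the relative bound (see \cite{LS}):
\begin{equation}\label{eq:relative}
N\le\frac{d(m^2-1)}{m^2-d}\quad\text{if } d<m^2 .
\end{equation}

For $d\ge m^2-1$ we need one more constraint on the spectrum of $F$. Inequality \eqref{eq:point} below is a special case of \cite[Theorem 2.1]{Bal}; it is stated in an equivalent form in \cite[Theorem 5]{GL}. We include a direct proof.

\begin{lemma}\label{lem:cubic}
Every eigenvalue $\lambda$ of $F$ satisfies
\begin{equation}\label{eq:cubic}
\lambda(\mu-\lambda^2)\le\theta\mu(1-\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be a symmetric matrix with $\langle A,F\rangle=0$, and put $c_i=\langle A,P_i\rangle$. Then $\sum c_i=0$, so \eqref{eq:gram} gives $\|\sum c_iP_i\|^2=(1-m^{-2})\sum c_i^2$. Applying the Cauchy--Schwarz inequality to $\sum c_i^2=\langle A,\sum c_iP_i\rangle$, we obtain
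\begin{equation}\label{eq:bessel}
\sum_i c_i^2\le(1-m^{-2})\|A\|^2 .
\end{equation}

Let $u$ be a unit vector with $Fu=\lambda u$. Fix $j$ and put
\[
t=u\cdot x_j,\qquad w=u-\frac{\lambda t}{\mu}\,x_j,\qquad
A=\tfrac12\bigl(x_jw^\T+wx_j^\T\bigr).
\]
By \eqref{eq:traces}, $\langle A,F\rangle=x_j^\T Fw=0$. Here $c_i=(x_i\cdot x_j)(x_i\cdot w)$, and therefore
\[
\sum_i c_i^2=\frac N{m^2}\,w^\T Fw+(1-m^{-2})(w\cdot x_j)^2,\qquad
\|A\|^2=\frac{|w|^2+(w\cdot x_j)^2}2 .
\]
Thus \eqref{eq:bessel} becomes $w^\T Fw\le\theta\bigl(|w|^2-(w\cdot x_j)^2\bigr)$. The left-hand side equals $u^\T Fw=\lambda-\lambda^2t^2/\mu$. The right-hand side equals $\theta(1-t^2)$, because $w$ and $u$ have the same component orthogonal to $x_j$. Hence
\begin{equation}\label{eq:point}
\lambda-\lambda^2t^2/\mu\le\theta(1-t^2).
\end{equation}
The average of $t^2=(u\cdot x_j)^2$ over $j$ is $u^\T Fu=\lambda$. Averaging \eqref{eq:point} and multiplying by $\mu$ gives \eqref{eq:cubic}.
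\end{proof}

\section{The bounds}

The following estimate takes the place of the linear and semidefinite programs of \cite{Mus,BY}.

\begin{theorem}\label{thm:lines}
Suppose that $N$ unit vectors in $\R^d$ satisfy \eqref{eq:equi}, where $m\ge3$ and $d\ge m^2-1$. Then
\[
N\le\frac{(m^2-1)(d-1)}2\le\frac{d(d-1)}2 .
\]
\end{theorem}

\begin{proof}
Suppose that the first inequality fails, that is, $(d-1)\theta<1$. Then $\theta<1/(m^2-2)$, and the definition of $\mu$ gives
\[
\theta<\mu<\frac1{m^2-2}\le\frac17 .
\]
Let $\lambda$ be the largest eigenvalue of $F$. By \eqref{eq:traces} we have $\lambda^2\le\mu\le\lambda$, so $0<\lambda<1$. The other $d-1$ eigenvalues have sum $1-\lambda$ and sum of squares $\mu-\lambda^2$. The Cauchy--Schwarz inequality and \eqref{eq:cubic} yield
\[
\lambda(1-\lambda)^2\le(d-1)\lambda(\mu-\lambda^2)\le(d-1)\theta\mu(1-\lambda)<\mu(1-\lambda).
\]
Hence $\lambda<\mu+\lambda^2\le2\mu$, and so $\lambda\mu+\lambda^2<6\mu^2<\mu$. It follows that
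\[
\lambda(\mu-\lambda^2)-\mu^2(1-\lambda)=(\lambda-\mu)(\mu-\lambda\mu-\lambda^2)\ge0 .
\]
Since $\mu>\theta$, this contradicts \eqref{eq:cubic}.
\end{proof}

The bound is attained for $(m,d)=(3,8)$ and $(5,24)$ by the systems in (B).

\subsection{Passage to two-distance sets}
The steps that connect Theorem~\ref{thm:lines} with $g(n)$ are known. Part (i) of the next lemma is the harmonic bound. Part (ii) combines Musin's inequality \cite{Mus} with the lift used in \cite{Yu,GY}, and part (iii) is Neumann's theorem (see \cite{LS}). We prove all three.

\begin{lemma}\label{lem:lift}
Let $\cC=\{z_1,\dots,z_N\}$ be a spherical two-distance set in $\R^n$ with inner products $a>b$, and let $d=n+1$.
\begin{enumerate}
\item[(i)] We have $N\le n(n+3)/2$.
\item[(ii)] If $N>n(n+1)/2$, then there are $N$ unit vectors in $\R^d$ that satisfy \eqref{eq:equi} with $m=(2-a-b)/(a-b)>1$.
\item[(iii)] If in addition $n\ge4$, then $m$ is an odd integer.
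\end{enumerate}
\end{lemma}

\begin{proof}
Let $c\in\R^N$ satisfy $\sum c_iz_iz_i^\T=0$. Taking the trace and the squared norm, we get $\sum c_i=0$ and $\sum_{i,j}c_ic_j(z_i\cdot z_j)^2=0$. Therefore
\begin{equation}\label{eq:musin}
\begin{split}
(1-a)(1-b)\sum_i c_i^2&=\sum_{i,j}c_ic_j(z_i\cdot z_j-a)(z_i\cdot z_j-b)\\
&=-(a+b)\Big|\sum_i c_iz_i\Big|^2 .
\end{split}
\end{equation}
Since $b<a<1$, the left-hand side is positive unless $c=0$.

(i) By \eqref{eq:musin}, the linear map $c\mapsto(\sum c_iz_iz_i^\T,\sum c_iz_i)$ is injective on $\R^N$. Its target has dimension $n(n+1)/2+n$.

(ii) The matrices $z_iz_i^\T$ are now linearly dependent, so \eqref{eq:musin} shows that $s=-(a+b)/2$ is positive. The unit vectors $x_i=(z_i,\sqrt s)/\sqrt{1+s}$ have pairwise inner products $(a+s)/(1+s)=1/m$ and $(b+s)/(1+s)=-1/m$. Also $m>1$, because $a<1$.

(iii) We have $N>n(n+1)/2\ge2d$. The Gram matrix of the $x_i$ is $I+S/m$, where $S$ has zero diagonal and entries $\pm1$ elsewhere. Its rank is at most $d$, so $-m$ is an eigenvalue of the symmetric integer matrix $S$ with multiplicity greater than $N/2$. Algebraic conjugates have equal multiplicities. Hence $m$ is a rational algebraic integer, that is, an integer. If $m$ were even, $mI+S$ would be congruent modulo $2$ to $I+J$, where $J$ is the all-ones matrix. Its rank would then be at least $N-1>d$, which is impossible.
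\end{proof}

\subsection{Results}
We can now deduce the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n\ge4$, and suppose that a spherical two-distance set in $\R^n$ has $N>n(n+1)/2=d(d-1)/2$ points, where $d=n+1$. Lemma~\ref{lem:lift} provides $N$ unit vectors in $\R^d$ that satisfy \eqref{eq:equi} with an odd integer $m\ge3$. By Theorem~\ref{thm:lines}, the integer $r=m^2-d$ is at least $2$. So \eqref{eq:relative} applies and gives
\begin{equation}\label{eq:final}
N\le(n+1)\Big(1+\frac nr\Big).
\end{equation}
If $n\ge6$ and $r\ge3$, then $1+n/r\le n/2$, contrary to the assumption on $N$. Thus for $n\ge6$ we must have $r=2$, that is, $n+3=m^2$. Together with \eqref{eq:lower}, this proves \eqref{eq:main}. The statements for $n=(2k+1)^2-3$ follow from \eqref{eq:lower}, Lemma~\ref{lem:lift}(i), and \eqref{eq:tight}.

Six individual dimensions remain. For $n=4,5$ we have $r\ge8-n$, and \eqref{eq:final} gives $g(4)\le10$ and $g(5)\le16$. Lemma~\ref{lem:lift}(ii) and (A) give $g(3)\le6$. Lemma~\ref{lem:lift}(i) gives $g(2)\le5$, $g(6)\le27$, and $g(22)\le275$.

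All six bounds are attained. For $n=2$ take the regular pentagon, and for $n=3,4$ use \eqref{eq:lower}. For $n=5$ take the $16$ vectors $(\pm1,\dots,\pm1)/\sqrt5$ with an even number of minus signs. For $n=6,22$ choose unit vectors $x_i$ along the lines in (B), with signs such that $x_i\cdot x_1$ has the same positive value for all $i\ne1$. After normalization, the projections of the $x_i$, $i\ne1$, onto $x_1^\perp$ form spherical two-distance sets of sizes $27$ and $275$.
\end{proof}

\end{document}
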